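# Random classes of binary functions asymptotically maximize the expected trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of $k$ binary functions on $[n]=\{1,\dots,n\}$ displays at most $\min(k,2^d)$ patterns on a set of $d$ points, and a random class displays on average at least $2^d(1-e^{-k/2^d})$. Can a carefully built class beat a typical one on a random set of points? We show that asymptotically it cannot. As $d$ and $n-d$ tend to infinity, the largest possible expected number of patterns is $(1+o(1))\,2^d(1-e^{-k/2^d})$, uniformly in $k$. The analogous statement fails over every finite field with more than two elements. We apply the result to the binary erasure channel, with fixed erasure probability and under the average error criterion. At every rate strictly between the critical rate and capacity, random codes attain the least error probability up to a factor $1+o(1)$. For a fixed error probability, we determine the largest size of a code up to a factor $1+o(1)$.

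**Keywords:** Random binary functions, annealed entropy, testing-dimension, erasure channel, Poisson approximation

## 1 Introduction

Let $F$ be a class of $k$ functions from $[n]$ to $\{0,1\}$, and let $\mathbf x\subset[n]$ have $d$ elements. The *trace* $F_{|\mathbf x}$ is the set of restrictions to $\mathbf x$ of the functions of $F$. Its elements are called *patterns*, and $F$ *shatters* $\mathbf x$ when all $2^d$ patterns occur. The VC-dimension is the largest $d$ such that some set of size $d$ is shattered. The testing-dimension $\mathrm{TD}(F)$ is the largest $d$ such that all of them are.

These two dimensions describe the extreme sizes of the trace. We study its mean size, whose logarithm is known in learning theory as the annealed entropy (Vapnik (1998)). For $1\leqslant k\leqslant 2^n$, put

$$T(n,d,k)=\max_{|F|=k}\ \binom nd^{-1}\sum_{|\mathbf x|=d}|F_{|\mathbf x}|,\qquad \lambda=k2^{-d}.$$

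The following bounds are classical.

**Lemma 1** *For $0\leqslant d\leqslant n$,*

$$2^d(1-e^{-\lambda})\leqslant T(n,d,k)\leqslant \min(k,2^d). \tag{1}$$

*The lower bound holds on average for a class drawn uniformly among those of cardinality $k$.*

Ycart and Ratsaby (2008) asked how typical classes compare with extremal ones, and found the thresholds at which a random class shatters some set, a given set, or every set of size $d$. For a given set, their computation rests on the probability that a given pattern is absent, which tends to $e^{-\lambda}$ in their binomial model. We ask whether any class, random or not, can do better than this.

There are reasons to expect so. A random linear class of $2^d$ functions shatters on average more than 28% of the sets of size $d$, whereas a uniform random class needs of the order of $d2^d$ functions to do so. The maximal number of shattered sets is studied by Das and Mészáros (2018) and Alon et al. (2024b). Over large alphabets, Reed–Solomon codes meet the analogue of the upper bound in (1) exactly.

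The gap in (1) is also a familiar one in information theory. For the binary erasure channel, its two sides are the random coding bound and the sphere-packing bound. Elias (1956) showed that they determine the least error probability up to a constant factor above the critical rate. Polyanskiy et al. (2010) showed that they determine the largest code size up to a constant factor when the error probability is fixed. Exact optima are known in special cases with few codewords (Lin et al. (2018)). To our knowledge, neither constant factor had been determined.

We prove that the lower bound in (1) is the true value. If $\min(d,n-d)\to\infty$, then uniformly in $k$,

$$T(n,d,k)=(1+o(1))\,2^d(1-e^{-\lambda}).$$

For instance, in this limit a class of $2^d$ functions misses on average a fraction at least $1/e-o(1)$ of the patterns. The result comes from an inequality valid for every class and every $d\geqslant2$ (Proposition 1). On $d$ independent points with any common distribution, a uniformly chosen pattern is absent with probability at least

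$$\exp\Big(-\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\lambda\Big).$$

Both constant factors for the erasure channel follow (Propositions 4 and 5). So does the lower bound $(1-o(1))2^d\log(n-d)$ on the size of a class of testing-dimension $d$, again when $\min(d,n-d)\to\infty$.

The proof replaces the sample points by coin flips one at a time, in the manner of Lindeberg's method. Each replacement is controlled by counting the possible sets of consistent functions. A count of this kind already appears in the lower bound of Kleitman and Spencer (1973). Here it is combined with random thinning and Hölder's inequality to give a monotone quantity (Lemma 3).

Section 2 defines two sampling models and relates them. Section 3 treats the trace, Section 4 the erasure channel, and Section 5 the consequences for shattering. Logarithms are natural unless a base is shown.

## 2 Probability models and events

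### 2.1 Events of interest

The class $F$ is fixed, and the randomness lies in a sample $X_1,\dots,X_d$ of points of $[n]$. Let $\eta_1,\dots,\eta_d$ be independent fair bits, independent of the sample. Define

$$S_i=\{f\in F: f(X_i)=\eta_i\},\qquad N=|S_1\cap\dots\cap S_d|.$$

Thus $N$ counts the functions consistent with the labelled sample, and $\mathbb E(N)=\lambda$. The event $N=0$ means that the pattern $\eta$ is absent. Hence

$$\mathbb E\,\big|\{(f(X_1),\dots,f(X_d)):f\in F\}\big|=2^d\,\big(1-\mathbb P(N=0)\big). \tag{2}$$

### 2.2 Probability models

**Definition 1 (Independent sample)** *The points $X_1,\dots,X_d$ are independent and have a common, arbitrary distribution on $[n]$.*

**Definition 2 (Uniform sample)** *The points $X_1,\dots,X_d$ are drawn uniformly from $[n]$ without replacement.*

The quantity $T(n,d,k)$ is the maximum of (2) for the uniform sample.

**Proof of Lemma 1:** The upper bound is immediate. A given pattern has $2^{n-d}$ extensions to $[n]$. A uniform class of $k$ functions avoids all of them with probability at most $(1-2^{-d})^k\leqslant e^{-\lambda}$. □

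The next lemma transfers bounds from the first model to the second. It remains useful when $d$ is close to $n$, because only the last few points are compared with an independent sample.

**Lemma 2** *Let $1\leqslant m\leqslant d$ and $c>0$. Suppose that for every class $G$, on any finite domain, independent samples of size $m$ satisfy $\mathbb P(N=0)\geqslant\exp(-c|G|2^{-m})$. Then for the class $F$ and the uniform sample of size $d$,*

$$\mathbb P(N=0)\geqslant e^{-c\lambda}-\frac{\binom m2}{n-d+m}.$$

**Proof:** Condition on the first $d-m$ points and their labels. Let $G$ consist of the functions consistent with them, restricted to the $n-d+m$ remaining points. These restrictions are distinct, and $\mathbb E|G|=2^m\lambda$.

Draw $m$ independent uniform points from the remaining ones. A repetition occurs with probability at most $\binom m2/(n-d+m)$. Given that none occurs, the points form a uniform sample. The conditional probability of $N=0$ is therefore at least

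$$\exp(-c|G|2^{-m})-\frac{\binom m2}{n-d+m}.$$

Take expectations and apply Jensen's inequality. □

## 3 Asymptotics for the trace

We begin with the independent sample. The sets $S_i$ are then independent copies of a random subset $S$ of $F$. Reversing a label replaces $S$ by $F\setminus S$, so these two sets have the same distribution. Consequently, for every $A\subset F$,

$$p(A):=\mathbb P(A\subset S)=\mathbb P(A\cap S=\emptyset). \tag{3}$$

This identity is where we use that the functions are binary. It suggests the mechanism of the proof: a set $A$ that has survived many points is unlikely to have a small value of $p(A)$, so it has a fair chance of being eliminated all at once by the next point.

For $1\leqslant l\leqslant d$, let $R_l$ be a random subclass that retains each function independently with probability $2^{l-d}$, independently of the $S_i$. Put

$$u_l=\mathbb P(S_1\cap\dots\cap S_l\cap R_l=\emptyset).$$

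In other words, the last $d-l$ points are replaced by separate coin flips for each function. The intersection has expected size $\lambda$ for every $l$, and $u_d=\mathbb P(N=0)$.

**Lemma 3** *The sequence $(u_le^{-\lambda})^{1/l}$ is nondecreasing for $1\leqslant l\leqslant d$.*

**Proof:** Fix $l<d$, and let

$$Y=S_1\cap\dots\cap S_l\cap R_{l+1},\qquad \pi(A)=\mathbb P(Y=A).$$

Retaining each element of $Y$ with probability $1/2$ gives a set distributed as the one in the definition of $u_l$. Intersecting $Y$ with $S_{l+1}$ gives the one in the definition of $u_{l+1}$. By (3),

$$u_l=\sum_{A\subset F}\pi(A)2^{-|A|},\qquad u_{l+1}=\sum_{A\subset F}\pi(A)p(A). \tag{4}$$

Moreover, by independence,

$$\pi(A)\leqslant\mathbb P(A\subset Y)=p(A)^l\,2^{-(d-l-1)|A|}. \tag{5}$$

Apply (5) to a factor $\pi(A)^{1/(l+1)}$ of $\pi(A)$. This gives

$$\pi(A)2^{-|A|}\leqslant\big(\pi(A)p(A)\big)^{\frac l{l+1}}\,\big(2^{-d|A|}\big)^{\frac1{l+1}}.$$

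We have $\sum_A2^{-d|A|}=(1+2^{-d})^k\leqslant e^\lambda$. Summing over $A$ and using Hölder's inequality, we obtain

$$u_l\leqslant u_{l+1}^{\frac l{l+1}}\;e^{\frac\lambda{l+1}}.$$

Multiplying by $e^{-\lambda}$ and taking $l$-th roots proves the lemma. □

For $d\geqslant2$, set

$$\varepsilon_d=\frac{2\lceil\log_2d\rceil+1}{d-\lceil\log_2d\rceil}=O\Big(\frac{\log d}{d}\Big).$$

Our main inequality is the following.

**Proposition 1** *Let $d\geqslant2$. For every class of $k$ binary functions and every independent sample of size $d$,*

$$\mathbb P(N=0)\geqslant\exp\big(-(1+\varepsilon_d)\lambda\big). \tag{6}$$

*In particular, the expected number of patterns is at most $(1+\varepsilon_d)\,2^d(1-e^{-\lambda})$.*

**Proof:** Let $J=\lceil\log_2d\rceil$, so that $1\leqslant J<d$. The set $S_1\cap\dots\cap S_{d-J}$ has expected size $2^J\lambda$. By Jensen's inequality, and since $-\log(1-x)\leqslant x+x^2$ for $0\leqslant x\leqslant1/2$,

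$$u_{d-J}\geqslant(1-2^{-J})^{2^J\lambda}\geqslant\exp\big(-(1+1/d)\lambda\big). \tag{7}$$

Lemma 3 now gives

$$u_d\geqslant e^\lambda\big(u_{d-J}e^{-\lambda}\big)^{\frac d{d-J}}\geqslant\exp\Big(\lambda-\frac{2d+1}{d-J}\,\lambda\Big)=\exp\big(-(1+\varepsilon_d)\lambda\big).$$

The second assertion follows from (2) and the concavity of $1-e^{-x}$. □

We can now solve the extremal problem of the introduction.

**Proposition 2** *If $\min(d,n-d)\to\infty$, then uniformly for $1\leqslant k\leqslant2^n$,*

$$T(n,d,k)=(1+o(1))\,2^d(1-e^{-\lambda}).$$

**Proof:** Let $\theta$ be the ratio of $T(n,d,k)$ to $2^d(1-e^{-\lambda})$. By Lemma 1, $\theta\geqslant1$. Put

$$\mu=\min(d,n-d),\qquad m=\lceil\mu^{1/3}\rceil,\qquad a=\varepsilon_m+m^2/\mu.$$

Then $a\to0$, and $a$ does not depend on $k$. Since $e^{-\lambda}-e^{-(1+\varepsilon)\lambda}\leqslant\varepsilon\lambda e^{-\lambda}\leqslant\varepsilon$, Proposition 1 and Lemma 2 give

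$$2^{-d}\,T(n,d,k)\leqslant1-e^{-\lambda}+a.$$

If $\lambda\geqslant\sqrt a$, this shows that $\theta\leqslant1+O(\sqrt a)$. If $\lambda<\sqrt a$, the bound $T\leqslant k$ gives $\theta\leqslant\lambda/(1-e^{-\lambda})\leqslant1+\sqrt a$. □

**Remark 1** *The hypothesis is necessary. If $d$ stays bounded, the conclusion fails for $k=1$. If $n-d$ stays bounded, it fails for $k=2^n$.*

It is instructive to compare with linear classes. Over the field with $q$ elements, consider the span of $r$ independent uniform functions. Its trace on $d$ points has $q^{\mathrm{rank}}$ elements, where the rank is that of a uniform $d\times r$ matrix. For fixed $h=|r-d|$ and $d\to\infty$, the rank equals $\min(d,r)-c$ with probability tending to

$$q^{-c(c+h)}\,\frac{\prod_{i>c}(1-q^{-i})}{\prod_{i=1}^{c+h}(1-q^{-i})} \tag{8}$$

(see Fulman and Goldstein (2015)). Table 1 shows the resulting values for $q=2$.

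| $\lambda$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| upper bound in (1) | .2500 | .5000 | 1 | 1 | 1 |
| optimum (Proposition 2) | .2212 | .3935 | .6321 | .8647 | .9817 |
| random linear class | .2206 | .3897 | .6103 | .7794 | .8826 |

**Tab. 1:** Limiting expected fraction of the $2^d$ patterns that occur.

**Remark 2** *Proposition 2 has no analogue over larger finite fields. With $k=q^d$, a uniform random class displays a fraction $1-1/e<0.64$ of the patterns in the limit. By (8), the terms $c=0$ and $c=1$ alone give a linear class more than $0.70$ when $q=3$. The term $c=0$ alone gives more than $0.68$ when $q\geqslant4$.*

Inequality (6) also bounds the information that a sample carries about an unknown function, a quantity studied by Haussler et al. (1994). Let $f$ be uniform in $F$, and let $H$ be the conditional Shannon entropy of $(f(X_1),\dots,f(X_d))$ given the sample.

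**Corollary 1** *Let $\Pi$ have the Poisson distribution with mean $\lambda$. For an independent sample with $d\geqslant2$ and $\varepsilon_d\leqslant1$,*

$$H\leqslant\log k-\mathbb E\log(1+\Pi)+\varepsilon_d\big(2+\log(1/\varepsilon_d)\big).$$

**Proof:** Write $\varepsilon=\varepsilon_d$, and for $t>0$ put $s=1-e^{-t}$. Apply (6) to a random subclass retaining each function with probability $s$. By Jensen's inequality, $\mathbb E(e^{-tN})\geqslant e^{-(1+\varepsilon)s\lambda}$. Jensen's inequality also gives $\mathbb E(e^{-tN})\geqslant e^{-t\lambda}$ directly. Since $\mathbb E(e^{-t\Pi})=e^{-s\lambda}$,

$$\mathbb E(e^{-t\Pi})-\mathbb E(e^{-tN})\leqslant\lambda\min(t^2/2,\ \varepsilon t,\ \varepsilon).$$

Now use the identity

$$x\log x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,\frac{dt}{t^2}.$$

It holds because both sides vanish at $0$ and $1$ and have second derivative $1/x$. Splitting the integral at $\varepsilon$ and $1$, we get

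$$\mathbb E(\Pi\log\Pi)-\mathbb E(N\log N)\leqslant\lambda\varepsilon\big(2+\log(1/\varepsilon)\big).$$

Finally, $H=\log k-\mathbb E(N\log N)/\lambda$ and $\mathbb E(\Pi\log\Pi)=\lambda\,\mathbb E\log(1+\Pi)$. □

The next result describes the case of equality. A class that misses as few patterns as a random one must also have the same multiplicities.

**Proposition 3** *Consider a sequence of classes and independent samples with $d\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$. If $\mathbb P(N=0)\to e^{-\lambda_0}$, then $N$ converges in distribution to the Poisson law with mean $\lambda_0$.*

**Proof:** Fix $j\geqslant1$. Put $l=d-j-1$, $\Omega=S_1\cap\dots\cap S_l$ and $Y=\Omega\cap R_{l+1}$. Lemma 3 bounds $u_l$ and $u_{l+1}$ from below through (7), and from above through $u_d$. Hence both tend to $e^{-\lambda_0}$. By (4), the variable $Z=p(Y)-2^{-|Y|}$ satisfies $\mathbb E(Z)\to0$.

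For $0<\delta<1$, inequality (5) gives

$$\sum_{A:\ p(A)\leqslant(1-\delta)2^{-|A|}}\pi(A)2^{-|A|}\leqslant(1-\delta)^l\sum_A2^{-d|A|}\leqslant(1-\delta)^le^\lambda\to0.$$

So the negative part of $Z$ has expectation at most $\delta+o(1)$. As $\delta$ is arbitrary, $\mathbb E|Z|\to0$.

Given $\Omega$, the set $Y$ equals each subset of $\Omega$ with probability at least $2^{-j|\Omega|}$. Also $\mathbb E|\Omega|=2^{j+1}\lambda$ is bounded. Therefore

$$\max_{A\subset\Omega}\big|p(A)-2^{-|A|}\big|\to0\quad\text{in probability.}$$

By inclusion–exclusion, the total variation distance between the conditional law of $S_{l+1}\cap\Omega$ and the uniform law on subsets of $\Omega$ tends to $0$ in probability. The last $j+1$ sets $S_i$ are independent and identically distributed. Thus the law of $N$ is within $o(1)$ of the mixed binomial law with parameters $|\Omega|$ and $2^{-j-1}$.

A binomial law with success probability $x$ is within $x$ in total variation of the Poisson law with the same mean (Barbour et al. (1992)). Hence the law of $N$ is within $2^{-j-1}+o(1)$ of the mixed Poisson law with random mean $\Lambda=2^{-j-1}|\Omega|$. Comparing the probabilities of $0$, and using $\mathbb E(\Lambda)=\lambda$, we obtain

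$$\mathbb E\big(e^{-\Lambda}-e^{-\lambda}+e^{-\lambda}(\Lambda-\lambda)\big)\leqslant2^{-j-1}+o(1).$$

The function of $\Lambda$ on the left is nonnegative, and bounded away from $0$ outside any neighborhood of $\lambda$. Letting $d\to\infty$ and then $j\to\infty$ shows that $\Lambda$ concentrates at $\lambda_0$, which proves the result. □

## 4 Asymptotics for the erasure channel

Fix $0<\rho<1$. A function $f$ is drawn uniformly from $F$, and each of its $n$ values is revealed independently with probability $\rho$. This is transmission with the code $F$ over the binary erasure channel of capacity $\rho$. The revealed set $\mathbf x$ has size $D$, where

$$\mathbb P(D=d)=b(d):=\binom nd\rho^d(1-\rho)^{n-d}.$$

An optimal decoder recovers exactly one function for each pattern of $F_{|\mathbf x}$. Its average error probability is therefore $1-\mathbb E|F_{|\mathbf x}|/k$.

Let $\mathrm{err}^*(n,k)$ be the minimum of this probability over all classes of size $k$, linear or not. Allowing repeated codewords would not lower it. Put

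$$\psi(\lambda)=\frac{1-e^{-\lambda}}{\lambda},\qquad \mathrm{err}(n,k)=1-\sum_{d=0}^nb(d)\,\psi(k2^{-d}).$$

By Lemma 1, the mean error probability of a uniform random class lies between $\mathrm{err}^*(n,k)$ and $\mathrm{err}(n,k)$. The critical rate of the channel is $\rho/(2-\rho)$.

**Proposition 4** *Let $k=k_n$ satisfy $n^{-1}\log_2k\to R$, where*

$$\frac\rho{2-\rho}<R<\frac{2\rho}{1+\rho},$$

*and let $\ell=\lfloor\log_2k\rfloor$. Then*

$$\mathrm{err}^*(n,k)=\mathrm{err}(n,k)-o(b(\ell))=(1-o(1))\,\mathrm{err}(n,k).$$

The range of $R$ contains every rate above the critical rate up to and including the capacity $\rho$.

**Proof:** Put $\Delta_d=T(n,d,k)/k-\psi(k2^{-d})$. Then

$$0\leqslant\mathrm{err}(n,k)-\mathrm{err}^*(n,k)\leqslant\sum_db(d)\Delta_d.$$

By Lemma 1, $0\leqslant\Delta_d\leqslant\min(1,1/\lambda)-\psi(\lambda)\leqslant\min(\lambda,1/\lambda)$, where $\lambda=k2^{-d}$. Hence $\Delta_{\ell+j}\leqslant2^{1-|j|}$. By Proposition 2, $\Delta_{\ell+j}\to0$ for every fixed integer $j$.

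The binomial law is log-concave. So $b(\ell+j)\leqslant b(\ell)\,r_n^j$ for all integers $j$, where

$$r_n=\frac{b(\ell+1)}{b(\ell)}\longrightarrow\frac{\rho(1-R)}{(1-\rho)R}.$$

The hypothesis on $R$ says exactly that this limit lies in $(1/2,2)$. Dominated convergence now gives $\sum_db(d)\Delta_d=o(b(\ell))$.

Finally, $\psi$ is decreasing and $k2^{-\ell}\geqslant1$. The term $d=\ell$ alone therefore gives $\mathrm{err}(n,k)\geqslant b(\ell)(1-\psi(1))=b(\ell)/e$. □

Now fix an error probability $0<\alpha<1$, and let $k^*(n,\alpha)$ be the largest $k$ with $\mathrm{err}^*(n,k)\leqslant\alpha$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\gamma$ for Euler's constant. Define the $1$-periodic function

$$\omega(x)=\sum_{m\geqslant1}\frac1{\pi m}\,\mathrm{Im}\left(e^{2\pi imx}\,\frac{\Gamma(1-i\theta_m)}{1+i\theta_m}\right),\qquad\theta_m=\frac{2\pi m}{\log2}.$$

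From $|\Gamma(1-i\theta)|^2=\pi\theta/\sinh(\pi\theta)$ one gets $|\omega|<2\cdot10^{-7}$ and $|\omega'|<2\cdot10^{-6}$. In particular $x+\omega(x)$ has a Lipschitz inverse, so the next statement determines $k^*(n,\alpha)$ up to a factor $1+o(1)$.

**Proposition 5** *Fix $\rho,\alpha\in(0,1)$. Let $L=\log_2k^*(n,\alpha)$, $\sigma=\sqrt{n\rho(1-\rho)}$ and $z_\alpha=\Phi^{-1}(\alpha)$. As $n\to\infty$,*

$$L+\omega(L)=\rho n+\sigma z_\alpha+\frac{(1-2\rho)(z_\alpha^2-1)}6+\frac{1-\gamma}{\log2}+o(1).$$

**Proof:** Let $U$ be uniform on $(0,1)$ and $V$ exponential with mean $1$, independent of each other and of $D$. Put $W=\log_2(V/U)$. Since $\psi(\lambda)=\mathbb E(e^{-\lambda U})=\mathbb P(V/U>\lambda)$,

$$\mathrm{err}(n,k)=\mathbb P(D\leqslant\log_2k-W). \tag{9}$$

The variable $W$ has finite variance and mean $(1-\gamma)/\log2$. Write $\{x\}$ for the fractional part. The series $\sum_m\sin(2\pi mx)/(\pi m)$ converges boundedly to $\frac12-\{x\}$ off the integers, and $\mathbb E(e^{-2\pi imW})=\Gamma(1-i\theta_m)/(1+i\theta_m)$. Hence

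$$\omega(x)=\mathbb E\big(\tfrac12-\{x-W\}\big).$$

The expansion of Esseen (1945) for lattice distributions states that, uniformly in real $x$ and with $z=(x-\rho n)/\sigma$,

$$\mathbb P(D\leqslant x)=\Phi(z)+\frac{\varphi(z)}\sigma\left(\frac{(1-2\rho)(1-z^2)}6+\frac12-\{x\}\right)+o(\sigma^{-1}).$$

Replace $x$ by $x-W$ and take expectations. The function $\Phi$ has a bounded second derivative, and $\varphi(z)$ and $z^2\varphi(z)$ are Lipschitz. So (9) gives, for $x=\log_2k$,

$$\mathrm{err}(n,k)=\Phi(z)+\frac{\varphi(z)}\sigma\left(\frac{(1-2\rho)(1-z^2)}6+\omega(x)-\mathbb E(W)\right)+o(\sigma^{-1}). \tag{10}$$

Lemma 1 and the law of large numbers show that $L/n\to\rho$. Proposition 4 thus applies to both $k^*$ and $k^*+1$. Since $\max_db(d)=O(\sigma^{-1})$, formula (10) holds with $\mathrm{err}^*$ in place of $\mathrm{err}$ for these two values.

The two corresponding values of $x$ differ by $o(1)$, so the right-hand sides of (10) differ by $o(\sigma^{-1})$. Moreover, $\mathrm{err}^*(n,k^*)\leqslant\alpha<\mathrm{err}^*(n,k^*+1)$. Hence the right-hand side of (10) at $x=L$ equals $\alpha+o(\sigma^{-1})$. It follows that $z=z_\alpha+O(\sigma^{-1})$. Expanding $\Phi$ at $z_\alpha$ yields

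$$\sigma(z-z_\alpha)+\frac{(1-2\rho)(1-z_\alpha^2)}6+\omega(L)-\mathbb E(W)=o(1),$$

which is the claim. □

**Remark 3** *The upper bound in (1) corresponds to replacing $W$ by $\log_2(1/U)$ in (9). Apart from the periodic terms, the classical converse therefore overestimates $\log_2k^*$ by $\gamma/\log2\approx0.83$ bits.*

## 5 Asymptotics for shattering and the testing-dimension

Ycart and Ratsaby (2008) call *initial-dimension* the largest $d$ such that the first $d$ points are shattered. For independent sample points, Proposition 1 limits how unlikely a failure to shatter can be. A sample with a repeated point counts as not shattered.

**Corollary 2** *Suppose that $d\to\infty$ and $\lambda/d\to\infty$. The infimum, over all domains, sampling distributions and classes of size $k$, of the probability that an independent sample of size $d$ is not shattered equals $e^{-(1+o(1))\lambda}$.*

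**Proof:** The event $N=0$ implies that the sample is not shattered, so (6) gives the lower bound. For a uniform random class and uniform sampling on $[n]$, the failure probability is at most $2^de^{-\lambda}+\binom d2/n$. Let $n\to\infty$. □

We finish with classes that shatter every set of size $d$.

**Corollary 3** *If $\min(d,n-d)\to\infty$ and $\mathrm{TD}(F)\geqslant d$, then*

$$|F|\geqslant(1-o(1))\,2^d\log(n-d).$$

**Proof:** For the uniform sample, $\mathbb P(N=0)=0$. Take $m=\min(d,\lceil\log(n-d)\rceil)$, which tends to infinity. Lemma 2 and Proposition 1 give $e^{-(1+\varepsilon_m)\lambda}\leqslant m^2/(n-d)$. Hence

$$\lambda\geqslant\frac{\log(n-d)-2\log m}{1+\varepsilon_m}.\qquad\square$$

When $n\to\infty$ first and then $d\to\infty$, the bound of Kleitman and Spencer (1973) has the constant $1/(2\log2)\approx0.72$ where Corollary 3 has $1$.

In the opposite regime, write $t=n-d$. The condition $\mathrm{TD}(F)\geqslant d$ says that $F$ meets every $t$-dimensional subcube of $\{0,1\}^n$. The least limiting density of such a set, as $n\to\infty$, is thus at least $(1-o(1))2^{-t}\log t$ as $t\to\infty$. Alon et al. (2007) proved the lower bound $2^{-t-2}\log_2(t+2)$. Following Ellis et al. (2024), Pejić (2026) showed that this density is within a factor polynomial in $t$ of $2^{-t}$.

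**Remark 4** *Corollary 3 improves only the constant in these lower bounds. For fixed $d$, the threshold of Ycart and Ratsaby (2008) for a random class is $\alpha_d\log n$, where $\alpha_d\sim d2^d$ for large $d$. We have shown that random classes are asymptotically optimal for the mean size of the trace. Whether the extra factor $d$ is needed to make every trace complete is not decided by our argument.*

## References

N. Alon, A. Krech, and T. Szabó. Turán's theorem in the hypercube. *SIAM J. Discrete Math.*, 21:66–72, 2007.

N. Alon, V. Sivashankar, and D. G. Zhu. Maximum shattering. Preprint, 2024b.

A. Barbour, L. Holst, and S. Janson. *Poisson Approximation*. Clarendon Press, Oxford, 1992.

S. Das and T. Mészáros. Small arrays of maximum coverage. *J. Combin. Designs*, 26, 2018.

P. Elias. Coding for two noisy channels. In *Information Theory, Third London Symposium*, pages 61–76. Butterworths, London, 1956.

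D. Ellis, M.-R. Ivan, and I. Leader. Turán densities for daisies and hypercubes. *Bull. London Math. Soc.*, 2024. arXiv:2401.16289.

C.-G. Esseen. Fourier analysis of distribution functions. A mathematical study of the Laplace–Gaussian law. *Acta Math.*, 77:1–125, 1945.

J. Fulman and L. Goldstein. Stein's method and the rank distribution of random matrices over finite fields. *Ann. Probab.*, 43:1274–1314, 2015.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

D. Kleitman and J. Spencer. Families of $k$-independent sets. *Discrete Math.*, 6:255–262, 1973.

H.-Y. Lin, S. Moser, and P.-N. Chen. Weak flip codes and their optimality on the binary erasure channel. *IEEE Trans. Inform. Theory*, 64(7), 2018.

M. Pejić. On Turán problems for hypercubes, daisies and hypergraph products. arXiv:2611.25244, 2026.

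Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 56(5):2307–2359, 2010.

V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

B. Ycart and J. Ratsaby. VC-dimensions of random function classes. *Discrete Math. Theor. Comput. Sci.*, 10(1):113–128, 2008.
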